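\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{alg}{Algorithm}
\newtheorem*{keywords}{Keywords}

\newcommand{\dom}{\operatorname{dom}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mN}{\mathbb{N}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Sharp Tail Bounds for Objective Values along Modified Fej\'er Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how often the objective gap of a modified Fej\'er sequence can be large. Suppose that its parameters $\eta_t$ and $\xi_t$ are nonincreasing powers of $t$ with $\sum_t\xi_t=\infty$, and that the normalized gaps $\eta_t(f(x_t)-f_*)/\xi_t$ have a limiting distribution. We prove that, for every $\lambda\geq2$, this distribution gives mass at most $e^{2-\lambda}/2$ to $[\lambda,\infty[$. We then construct a Lipschitz convex function on $\ell^2$ on which the subgradient method with stepsizes $\alpha t^{-\theta}$, $0\le\theta\le1/2$, attains equality. We also determine all the limiting distributions that occur when the increments of the normalized gaps tend to zero in density.
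\end{abstract}

\begin{keywords}{\small\em Modified Fej\'er sequences, subgradient method, last iterate, lower bounds, sharp constants, limiting distribution}
\end{keywords}

\section{Introduction}

Lin, Rosasco, Villa and Zhou \cite{LRVZ} introduced modified Fej\'er sequences to obtain last-iterate rates for several nonsmooth optimization methods from one inequality. For constant parameters $(\eta,\xi)$, the best iterate has a gap of at most $\delta=\xi/\eta$, apart from a term due to the starting point, and they bound the gap of the $T$-th iterate by $\delta(2+\log T)$ plus the same term. For the subgradient method at a single time $T$, the room for improvement is known. A logarithm is necessary \cite{HLPR,ZG}, and for constant stepsizes its exact coefficient is $\delta/2$ \cite{ZG}.

In this note, we fix the function and ask for what proportion of the iterations the gap can reach $\lambda\delta$. For $\lambda\geq2$, with nonsummable polynomial $\xi_t$ and among sequences whose normalized gaps have a limiting distribution, the largest proportion is exactly
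\[
\tfrac12\,e^{2-\lambda}.
\]
The upper bound does not require convexity. The matching example is a run of the unconstrained subgradient method. The exponent is not the one that the single-time result suggests: a gap of $(\delta/2)\log T$ at one time out of $T$ corresponds to a proportion of order $e^{-2\lambda}$. Thus the coefficient of the logarithm in \cite{LRVZ} can be halved for the worst of $T$ iterates, but we show that it is the right one for the $K$-th worst when $K=T^{1-o(1)}$ and $K=o(T)$.

The same construction solves an inverse problem. Among sequences whose normalized gaps have increments tending to zero in density, the possible limiting distributions are precisely those whose mean excess over every nonnegative level is at most one. The exponential distribution is one of them.

\section{Objective Values along Modified Fej\'er Sequences}

Let $\mcH$ be a real Hilbert space and let $f\colon\mcH\to\left]-\infty,\infty\right]$ be a proper function with minimum $f_*$, attained on a nonempty set $\mcX$. We write $\mN^*=\{1,2,\dots\}$, $\mR_+=[0,\infty[$ and $s_+=\max\{s,0\}$. The density of $S\subset\mN^*$ is $\lim_T|S\cap[1,T]|/T$, when this limit exists.

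Following \cite[Definition 1]{LRVZ}, a sequence $\{x_t\}_{t\in\mN^*}\subset\dom f$ is \emph{modified Fej\'er} with positive parameters $\{(\eta_t,\xi_t)\}_{t\in\mN^*}$ if, for all $t$,
\begin{equation}\label{e:fejer}
(\forall x\in\dom f)\qquad \|x_{t+1}-x\|^2\le\|x_t-x\|^2-\eta_t(f(x_t)-f(x))+\xi_t .
\end{equation}

\begin{definition}
The \emph{normalized gaps} of such a sequence are
\[
u_t=\eta_t(f(x_t)-f_*)/\xi_t .
\]
A probability measure $\mu$ on $\mR_+$ is the \emph{limit law} of the sequence if $T^{-1}\sum_{t=1}^T\varphi(u_t)\to\int\varphi\,d\mu$ for every bounded continuous $\varphi$. The sequence has \emph{vanishing increments} if $\{t:|u_{t+1}-u_t|>\varepsilon\}$ has density zero for every $\varepsilon>0$.
\end{definition}

\begin{rem}[Comparison with bounded lower oscillation]
For constant parameters, summing \eqref{e:fejer} with $x=x_j$ gives $\sum_{t=j}^T(u_t-u_j)\le T-j+1$. This is the estimate behind \cite{SZ,LRVZ}. It is a discrete, one-sided form of bounded lower oscillation \cite{CR}, so an exponential tail of John--Nirenberg type \cite{JN} is to be expected; see \cite{Zhang} for sharp constants on an interval. To reach the exact constant in our setting, we also compare $x_t$ with convex combinations of iterates. Such points are used for last-iterate bounds in \cite{ZG,BCCP}.
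\end{rem}

We give two results in this section. The first one holds on any finite window and is the source of the sharp constant.

\begin{thm}\label{t:window}
Let $\{x_t\}_{t\in\mN^*}$ be a modified Fej\'er sequence, let $1\le j\le T$, and set
\[
N=T-j+1,\qquad \delta=\max_{j\le t\le T}\xi_t\Big/\min_{j\le t\le T}\eta_t .
\]
Let $a\ge f(x_j)$ and $v_t=(f(x_t)-a)_+/\delta$. Then
\begin{equation}\label{e:window}
\sum_{t=j}^Tv_t\le N\qquad\text{and}\qquad \sum_{t=j}^Tv_t^2\le2\sum_{t=j}^Tv_t+\frac23 .
\end{equation}
\end{thm}

\begin{proof}
Rescaling the norm and the parameters, we may assume that $\max_{j\le t\le T}\xi_t=1$. Let $t\in\{j,\dots,T\}$. Then $\eta_t\delta\ge1$, and \eqref{e:fejer} with $x=x_t$ gives $r_t:=\|x_{t+1}-x_t\|\le1$. For $\ell\ge0$, define
\[
C(\ell)=\Big\{\sum_{i=j}^T\pi_ix_i:\ \pi_i\ge0,\ \sum_{i=j}^T\pi_i=1,\ \sum_{i=j}^T\pi_iv_i\le\ell\Big\}.
\]
This compact set contains $x_j$, and it contains $x_t$ when $\ell\ge v_t$. Let $d_i(\ell)$ be the distance from $x_i$ to $C(\ell)$.

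The function $x\mapsto\|x_{t+1}-x\|^2-\|x_t-x\|^2$ is affine. Averaging \eqref{e:fejer} over $x=x_i$ with weights $\pi_i$, we therefore get
\begin{equation}\label{e:hull}
\|x_{t+1}-z\|^2-\|x_t-z\|^2\le1-(v_t-\ell)\qquad(0\le\ell<v_t,\ z\in C(\ell)).
\end{equation}
Take for $z$ the point of $C(\ell)$ nearest to $x_t$. The left-hand side is at least $d_{t+1}(\ell)^2-d_t(\ell)^2$, and also at least $r_t^2-2r_td_t(\ell)$. Hence, for $0\le\ell<v_t$,
\begin{align}
d_{t+1}(\ell)^2&\le D_t(\ell):=d_t(\ell)^2+1-(v_t-\ell),\label{e:rec}\\
2r_td_t(\ell)&\ge v_t-\ell-1+r_t^2.\label{e:far}
\end{align}
Inequality \eqref{e:rec} also holds when $\ell=v_t=0$, since $r_t\le1$. Summing it at $\ell=0$ proves the first part of \eqref{e:window}.

For the second part, consider the potential
\[
\Phi_t=\int_0^{v_t}d_t(\ell)^2\,d\ell-\frac{v_t}3 .
\]
We claim that, for $j\le t<T$,
\begin{equation}\label{e:pot}
\Phi_{t+1}\le\int_0^{v_t}D_t(\ell)\,d\ell-\frac{v_t}3=\Phi_t+v_t-\frac{v_t^2}2 .
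\end{equation}
We will use the following estimate, valid for $0<J\le v_t$:
\begin{equation}\label{e:top}
\int_{v_t-J}^{v_t}D_t(\ell)\,d\ell\ge
\begin{cases}
J/2&\text{if }J\le1,\\[0.5ex]
J-\dfrac{J^2}2+\dfrac{(J-1+r_t^2)^3}{12r_t^2}&\text{if }J>1.
\end{cases}
\end{equation}
The first case follows from $d_t^2\ge0$. In the second case, \eqref{e:far} at $\ell=0$ shows that $r_t>0$. We then square \eqref{e:far} and integrate it over $1-r_t^2\le v_t-\ell\le J$.

If $v_{t+1}=v_t$, the claim follows from \eqref{e:rec}. Suppose that $J=v_{t+1}-v_t>0$. For $\ell\in[v_t,v_{t+1}]$, the point $x_t+J^{-1}(\ell-v_t)(x_{t+1}-x_t)$ lies in $C(\ell)$. Thus $d_{t+1}(\ell)\le(v_{t+1}-\ell)/J$ and $\int_{v_t}^{v_{t+1}}d_{t+1}^2\le J/3$. Together with \eqref{e:rec}, this gives \eqref{e:pot}.

Suppose now that $J=v_t-v_{t+1}>0$. By \eqref{e:rec}, it suffices to show that the integral in \eqref{e:top} is at least $J/3$. This is clear if $J\le1$. If $J>1$, then \eqref{e:hull} with $z=x_{t+1}$ and $\ell=v_{t+1}$ gives $r_t^2\ge J-1$. Consequently $(J-1+r_t^2)^3\ge4(J-1)r_t^2\cdot2(J-1)$, and the integral is at least
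\[
J-\frac{J^2}2+\frac23(J-1)^2=\frac J3+\frac{(J-2)^2}6 .
\]
This proves \eqref{e:pot}.

Since $\Phi_j=0$, summation yields
\[
\sum_{t=j}^T\Big(v_t-\frac{v_t^2}2\Big)\ge\int_0^{v_T}D_T(\ell)\,d\ell-\frac{v_T}3 .
\]
The right-hand side is nonnegative if $v_T\le1$. Otherwise, by \eqref{e:top} and the inequality $(x+y)^3\ge27x^2y/4$ for $x,y\ge0$, it is at least
\[
\frac23v_T-\frac{v_T^2}2+\frac9{16}(v_T-1)^2=\frac1{16}\Big(v_T-\frac{11}3\Big)^2-\frac5{18}\ge-\frac13 .\qedhere
\]
\end{proof}

We pass from truncated second moments to tails by Chebyshev's inequality. This step, and the factor $e^2/2$ that it produces, are familiar from martingale inequalities \cite{Bentkus}.

\begin{corollary}\label{c:count}
In the setting of Theorem~\ref{t:window}, for every $\lambda\ge2$,
\[
\big|\{t\in\{j,\dots,T\}:\ f(x_t)\ge f(x_j)+\lambda\delta\}\big|\le\frac N2\,e^{2-\lambda}+\frac16 .
\]
\end{corollary}

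\begin{proof}
Take $a=f(x_j)$ and $G(s)=\sum_{t=j}^T(v_t-s)_+^2$. Theorem~\ref{t:window} at the level $a+s\delta$ gives $G(s)\le-G'(s)+2/3$ for $s\ge0$, and also $G(0)\le2N+2/3$. Hence $G(s)\le2Ne^{-s}+2/3$. Each index with $v_t\ge\lambda$ contributes at least $4$ to $G(\lambda-2)$.
\end{proof}

The second result concerns polynomially decaying parameters, as in \cite[Theorem 2.5]{LRVZ}, in the range where $\sum_t\xi_t=\infty$.

\begin{thm}\label{t:law}
Let $\{x_t\}_{t\in\mN^*}$ be a modified Fej\'er sequence with $\eta_t=\eta t^{-\theta_1}$ and $\xi_t=\xi t^{-\theta_2}$, where $\eta,\xi>0$, $\theta_1\ge0$ and $\theta_2\in[0,1]$. Assume that it has a limit law $\mu$. Then the following hold.
\begin{enumerate}[(i)]
\item $\int u\,d\mu\le1$, and $\int(u-s)_+^2\,d\mu\le2e^{-s}$ for every $s\ge0$.
\item $\mu([\lambda,\infty[)\le e^{2-\lambda}/2$ for every $\lambda\ge2$, and $\int u^\nu d\mu\le\Gamma(\nu+1)$ for every $\nu\ge2$.
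\item If the sequence has vanishing increments, then
\begin{equation}\label{e:excess}
(\forall s\ge0)\qquad\int(u-s)_+\,d\mu\le\mu(\,]s,\infty[\,).
\end{equation}
\end{enumerate}
\end{thm}

Condition \eqref{e:excess} is a normalized form of the condition defining the space weak-$L^\infty$ of Bennett, DeVore and Sharpley \cite{BDS}. For part (iii) we need one more estimate.

\begin{lemma}\label{l:slow}
In the setting of Theorem~\ref{t:window}, let $\gamma>0$ and $\chi_\gamma(v)=\int_0^{\min\{v,\gamma\}}(v-\ell-1)\,d\ell$. Then
\[
\sum_{t=j}^T\chi_\gamma(v_t)\le\sum_{t=j}^{T-1}\min\{\gamma,|v_{t+1}-v_t|\}.
\]
\end{lemma}

\begin{proof}
Fix $\ell\ge0$. If $t<T$ and $v_t\le\ell$, then $d_t(\ell)=0$ and $d_{t+1}(\ell)^2\le\mathbf 1_{\{\ell<v_{t+1}\}}$. If $v_t>\ell$, we use \eqref{e:rec}. Since $d_j(\ell)=0$, summation gives
\[
\sum_{t=j}^T(v_t-\ell-1)\mathbf 1_{\{\ell<v_t\}}\le\sum_{t=j}^{T-1}\mathbf 1_{\{v_t\le\ell<v_{t+1}\}} .
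\]
Now integrate over $\ell\in[0,\gamma]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:law}]
For $x_*\in\mcX$, \eqref{e:fejer} gives $\sum_{t\le T}\xi_tu_t\le\|x_1-x_*\|^2+\sum_{t\le T}\xi_t$. The weights $\xi_t$ are nonincreasing and not summable. By Abel summation, the $\xi_t$-weighted means of $\min\{u_t,M\}$ have the same limit as the ordinary means. Letting $M\to\infty$, we obtain $\int u\,d\mu\le1$.

Let $b$ be the smallest point of the support of $\mu$, and fix $s>b$ and $\varepsilon>0$. There are infinitely many $j$ with $u_j<s$, and we let $j\to\infty$ along these indices. We apply Theorem~\ref{t:window} with $T=\lfloor(1+\varepsilon)j\rfloor$, $\delta=\xi_j/\eta_T$ and $a=f_*+s\delta\ge f(x_j)$. Here
\[
v_t=(c_tu_t-s)_+,\qquad c_t=\frac{\xi_t\eta_T}{\xi_j\eta_t}\in I_\varepsilon:=[(1+\varepsilon)^{-\theta_1-\theta_2},1].
\]
The empirical distribution of $u_j,\dots,u_T$ converges to $\mu$. Hence, for any continuous $\psi$ that is bounded below,
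\begin{equation}\label{e:liminf}
\liminf_j\frac1N\sum_{t=j}^T\psi(v_t)\ge\int\min_{c\in I_\varepsilon}\psi((cu-s)_+)\,d\mu(u).
\end{equation}
As $\varepsilon\downarrow0$, the right-hand side increases to $\int\psi((u-s)_+)\,d\mu$. With $\psi(v)=v^2-2v$, \eqref{e:window} gives
\begin{equation}\label{e:diffineq}
G(s):=\int(u-s)_+^2\,d\mu\le2\int(u-s)_+\,d\mu .
\end{equation}
In particular $G$ is finite, and \eqref{e:diffineq} extends to $s=b$ by continuity. On $[0,b]$, the left-hand side minus the right-hand side has derivative $2(1+s-\int u\,d\mu)\ge0$. So \eqref{e:diffineq} holds for all $s\ge0$. It says that $G\le-G'$ and implies $G(0)\le2$, which proves (i).

Part (ii) follows from $4\mu([\lambda,\infty[)\le G(\lambda-2)$ and, for $\nu>2$, from the identity
\[
u^\nu=\frac{\nu(\nu-1)(\nu-2)}2\int_0^\infty(u-s)_+^2s^{\nu-3}\,ds .
\]

For (iii), let again $s>b$. We have $|v_{t+1}-v_t|\le|u_{t+1}-u_t|+|c_{t+1}-c_t|u_t$, where $|c_{t+1}-c_t|=O(1/j)$. Since the empirical distributions are tight, the right-hand side in Lemma~\ref{l:slow} is $o(N)$. Taking $\psi=\chi_\gamma$ in \eqref{e:liminf}, we get
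\[
\int_s^{s+\gamma}\Big(\int(u-\ell)_+\,d\mu-\mu(\,]\ell,\infty[\,)\Big)d\ell\le0 .
\]
The integrand is right-continuous, so \eqref{e:excess} holds for $s\ge b$. For $s<b$ it follows from $\int u\,d\mu\le1$.
\end{proof}

\section{Sharpness and Applications in Convex Optimization}

We now show that the subgradient method attains the bounds of Theorem~\ref{t:law}. We then treat finite horizons, and finally the splitting methods considered in \cite{LRVZ}.

\subsection{Limit Laws of the Subgradient Method}

Let $f\colon\mcH\to\mR$ be convex and $B$-Lipschitz continuous, with $\mcX\neq\emptyset$.

\begin{alg}\label{a:sub}
Choose $x_1\in\mcH$ and positive stepsizes $\{\alpha_t\}_{t\in\mN^*}$, and iterate
\[
x_{t+1}=x_t-\alpha_tg_t,\qquad g_t\in\partial f(x_t).
\]
\end{alg}

The iterates satisfy \eqref{e:fejer} with $\eta_t=2\alpha_t$ and $\xi_t=\alpha_t^2B^2$, so that
\[
u_t=\frac{2(f(x_t)-f_*)}{\alpha_tB^2}.
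\]
Theorem~\ref{t:law} applies when $\alpha_t=\alpha t^{-\theta}$ with $\theta\in[0,1/2]$.

For $\theta=1/2$, Harvey, Liaw, Plan and Randhawa \cite{HLPR} proved that the projected method can have a gap of order $T^{-1/2}\log T$ at a given time $T$. Zamani and Glineur \cite{ZG} found the exact worst case for constant stepsizes. Kornowski and Shamir \cite{KS} determined the best rate for stepsizes that do not depend on $T$, and asked how dense the suboptimal stopping times must be. In these worst-case problems the function may depend on the stopping time. In the next theorem, one function serves for the entire run.

\begin{thm}\label{t:sharp}
Let $\alpha,B>0$, $\theta\in[0,1/2]$ and $\alpha_t=\alpha t^{-\theta}$. In each of the following cases, there are a convex $B$-Lipschitz function $f\colon\ell^2\to\mR$ with a minimizer, and a point $x_1$, for which Algorithm~\ref{a:sub} has limit law $\mu$.
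\begin{enumerate}[(i)]
\item For some $\lambda\ge2$, $\mu$ consists of the density $e^{-u}$ on $[0,\lambda-2]$ and of two atoms, at $\lambda-2$ and at $\lambda$, each of mass $e^{2-\lambda}/2$. In this case the set $\{t:u_t\ge\lambda\}$ has density $e^{2-\lambda}/2$.
\item $\mu$ is any probability measure on $\mR_+$ satisfying \eqref{e:excess}. In this case the sequence has vanishing increments.
\end{enumerate}
Moreover, $f$ is affine near each iterate, so no choice of subgradients is involved.
\end{thm}

The runs are assembled from finite pieces of the following kind.

\begin{definition}
A \emph{block} of length $N$ consists of vectors $z_1,\dots,z_N$ in a Euclidean space and positive \emph{values} $U_1,\dots,U_N$ such that, with $z_{N+1}=0$ and $U_{N+1}=0$,
\begin{gather}
\|z_t-z_{t+1}\|<1,\qquad\|z_1\|^2<\tfrac12,\qquad\|z_N\|^2<\tfrac12,\qquad\la z_1,z_t\ra\ge0,\label{e:b1}\\
U_t-U_s<2\la z_t-z_{t+1},z_t-z_s\ra\label{e:b2}
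\end{gather}
for all $1\le t\le N$ and $1\le s\le N+1$ with $s\ne t$.
\end{definition}

The \emph{trivial block} has $N=1$ and $\|z_1\|^2=U_1=1/4$. Our first lemma turns a list of blocks into a run. As in \cite{HLPR,ZG}, the function is a supremum of affine functions, one for each iterate.

\begin{lemma}\label{l:glue}
Let $\{\alpha_t\}_{t\in\mN^*}$ be positive and nonincreasing with $\alpha_{t+1}/\alpha_t\to1$, and let $B>0$. To each block $\mcB$ one can assign a time $\tau(\mcB)$ with the following property. Suppose that $\mN^*$ is filled with consecutive blocks, each block $\mcB$ starting no earlier than $\tau(\mcB)$. Then their values are the normalized gaps of Algorithm~\ref{a:sub} on a convex $B$-Lipschitz function $f\colon\ell^2\to\mR$ that is minimal at $0$ and affine near each iterate. One can take $\tau(\mcB)=1$ if $\mcB$ is trivial or if the stepsizes are constant.
\end{lemma}

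\begin{proof}
We may assume $B=1$, since $f$ and $x_t$ can then be replaced by $B^2f(\cdot/B)$ and $Bx_t$. Place the blocks in mutually orthogonal subspaces of $\ell^2$, and index their vectors and values by $t\in\mN^*$. Set
\[
x_t=\alpha_tz_t,\qquad g_t=z_t-\frac{\alpha_{t+1}}{\alpha_t}z_{t+1},\qquad F_t(x)=\frac{\alpha_tU_t}2+\la g_t,x-x_t\ra ,
\]
so that $x_{t+1}=x_t-\alpha_tg_t$. We want
\begin{equation}\label{e:interp}
\|g_t\|<1,\qquad F_t(0)<0,\qquad F_t(x_s)<\frac{\alpha_sU_s}2
\end{equation}
for all $t$ and all $s\ne t$ in the block of $t$. If $t$ is the last time of its block, then $z_{t+1}$ is orthogonal to that block. It therefore drops out of the last two inequalities, and $\|g_t\|^2\le\|z_t\|^2+\|z_{t+1}\|^2<1$.

Divide the last two inequalities by $\alpha_t$. For a given block, what remains to be checked is a finite list of strict inequalities, continuous in the ratios $\alpha_s/\alpha_t$ within the block. When these ratios equal one, they hold by \eqref{e:b1} and \eqref{e:b2}. So they hold whenever the block starts late enough, and this defines $\tau(\mcB)$. No delay is needed in the two cases mentioned in the statement.

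If $s$ and $t$ lie in different blocks, then $\la g_t,x_s\ra\le0$ by orthogonality and the last condition in \eqref{e:b1}. Hence $F_t(x_s)\le F_t(0)<0$. Let $f=\max\{0,\sup_tF_t\}$. This function is finite, convex and $1$-Lipschitz, and $f(0)=0=f_*$. At $x_s$, the function $F_s$ exceeds $0$ and all other $F_t$ by a positive margin, because only finitely many $F_t(x_s)$ are nonnegative. Thus $f=F_s$ near $x_s$, $\partial f(x_s)=\{g_s\}$ and $f(x_s)=\alpha_sU_s/2$.
\end{proof}

The second lemma is the main construction. The iterates first drift away from the minimizer along a new direction. They then return slowly, and during the return the objective can be held slightly higher. The return period is divided into many short periods, in each of which the pattern is repeated with another direction. A fine subdivision makes the interference between different scales small, uniformly in the number of scales.

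\begin{lemma}\label{l:tree}
Let $m\ge2$ and $n\ge1$ be integers, and set
\[
h=m^{-3},\quad q=m^4+m+3,\quad\kappa=m^4/q,\quad L_0=8m^3+1,\quad c=(1+8/m)^{-1}.
\]
For $0\le k<n$, let $\omega_k,a_k\ge0$ satisfy $\omega_k+a_k\le1$. For $0\le k\le n$, put $\ell_k=h\sum_{i<k}\omega_i$. Then there is a block of length $N=L_0q^n$, with values $U_t=c(w_t+1/m)$, and a depth function $k(t)\in\{0,\dots,n\}$, such that:
\begin{enumerate}[(i)]
\item $k(t)$ is constant on each of the $q^n$ consecutive intervals of length $L_0$, and the proportion of times with $k(t)\ge k$ is $\kappa^k$ for $0\le k\le n$;
\item $k(1)=0$, and $w_t=\ell_k+a_k$ whenever $k(t)=k<n$;
\item on each of these intervals where $k(t)=n$, the numbers $w_t-\ell_n$ are $0,2,0,\dots,2,0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a tree of intervals.} The node of depth $0$ is $\{1,\dots,N\}$. A node of depth $k<n$ has length $qL$, where $L=L_0q^{n-k-1}$, and we cut it into $q$ intervals of length $L$. The first $m+2$ form its \emph{entrance}, the next $m^4$ are its \emph{children}, and the last one is its \emph{exit}. The children are the nodes of depth $k+1$. Nodes of depth $n$ are called \emph{leaves}, and the others \emph{inner nodes}. Let $k(t)$ be the largest depth of a node containing $t$. Then (i) holds and $k(1)=k(N)=0$.

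\emph{Step 2: one coordinate for each inner node.} For an inner node $I$ of length $qL$, let $\rho=\sqrt{(m+h)L}$ and
\[
r_I(i)=\begin{cases}
\min\{\sqrt{i+m^2}-m,\ \rho\}&\text{if }0\le i\le(m+2)L,\\
\sqrt{h(qL-i)}&\text{if }(m+2)L\le i\le(q-1)L,\\
(qL-i)\sqrt{h/L}&\text{if }(q-1)L\le i\le qL.
\end{cases}
\]
Since $L\ge8m^3$, we have $2m\rho\le L$, and so $\rho^2+2m\rho\le(m+2)L$. Hence the first two formulas both give $\rho$ at $i=(m+2)L$. The last two agree at $i=(q-1)L$. Also $0\le r_I\le\rho$ and $r_I(0)=r_I(qL)=0$.

For $t\in I$, write $i=t-\min I$ and $\gamma_I(i)=r_I(i)-r_I(i+1)$. In the entrance, $-1/(2\sqrt{i+m^2})\le\gamma_I(i)\le0$, so
\begin{equation}\label{e:entrance}
|\gamma_I(i)|\le\frac1{2m},\qquad2\gamma_I(i)r_I(i)\ge-1 .
\end{equation}
Outside the entrance, $0\le\gamma_I(i)\le\sqrt{h/L}$. In a child, $\gamma_I(i)=h/(r_I(i)+r_I(i+1))$, so
\begin{equation}\label{e:child}
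2\gamma_I(i)r_I(i+1)\le h\le2\gamma_I(i)r_I(i).
\end{equation}
In all cases and for all $i'$,
\begin{equation}\label{e:cross}
2\gamma_I(i)r_I(i')\le2\rho\sqrt{h/L}=2\sqrt{h(m+h)}\le3/m .
\end{equation}

\emph{Step 3: a slowly moving path.} Take orthonormal vectors $\mathbf e_I$ indexed by the inner nodes, and write $\omega_I=\omega_k$ if $I$ has depth $k$. Define
\[
y_t=\sum_{I\ni t}\sqrt{\omega_I}\,r_I(t-\min I)\,\mathbf e_I .
\]
Then $y_1=y_{N+1}=0$. Since each $r_I$ vanishes at both ends,
\[
\Delta_t:=y_t-y_{t+1}=\sum_{I\ni t}\sqrt{\omega_I}\,\gamma_I(t-\min I)\,\mathbf e_I .
\]
Among the inner nodes containing $t$, those of depth less than $k(t)$ contain it in a child. If $k(t)<n$, there is one more, which contains $t$ in its entrance or exit. Setting $\omega_n=0$, we deduce from \eqref{e:entrance} and \eqref{e:child} that
\begin{equation}\label{e:diag}
\|\Delta_t\|^2\le\frac1{4m^2}+\frac{2h}{L_0}\le\frac1{m^2},\qquad2\la\Delta_t,y_t\ra\ge\ell_{k(t)}-\omega_{k(t)} .
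\end{equation}

We next show that, for all $s,t\in\{1,\dots,N\}$,
\begin{equation}\label{e:offdiag}
2\la\Delta_t,y_s\ra\le\ell_{k(s)}+4/m .
\end{equation}
Only the inner nodes containing both $s$ and $t$ contribute. Let $I$ be the smallest one, and let $k\le k(s)$ be its depth. By \eqref{e:cross}, it contributes at most $3/m$. Let $I'$ be its ancestor of depth $k'<k$. The children of $I'$ have length $L=|I|q^{k-1-k'}$, and one of them contains $I$. Put $i=t-\min I'$ and $i'=s-\min I'$. Then $i+1-i'\le|I|$ and $qL-i-1\ge L$, so \eqref{e:child} gives
\[
2\gamma_{I'}(i)r_{I'}(i')\le h\,\frac{r_{I'}(i')}{r_{I'}(i+1)}=h\sqrt{1+\frac{i+1-i'}{qL-i-1}}\le h+\frac h2\,q^{-(k-1-k')}.
\]
Multiplying by $\omega_{k'}\le1$ and summing over $k'$, we see that the ancestors contribute at most $\ell_k+h$. This proves \eqref{e:offdiag}.

\emph{Step 4: the block.} Let $\sigma_t=1$ outside the leaves, and let $\sigma_t$ run through $0,2,0,\dots,2,0$ on each leaf. Then $\sigma_t+\sigma_{t+1}\le2$ for $t<N$, and $\sigma_1=\sigma_N=1$. Define $w_t$ by (ii) and (iii). By \eqref{e:diag} and $a_k\le1-\omega_k$,
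\begin{equation}\label{e:w}
\ell_{k(t)}\le w_t\le\sigma_t+2\la\Delta_t,y_t\ra .
\end{equation}
Take orthonormal vectors $\mathbf n_1,\dots,\mathbf n_N$, orthogonal to all $\mathbf e_I$, and set
\[
z_t=\sqrt c\,\Big(y_t+\sqrt{\sigma_t/2+3/m}\ \mathbf n_t\Big).
\]
We have $\|z_t-z_{t+1}\|^2\le c(m^{-2}+1+6/m)<1$. Since $y_1=0$ and $y_N=\Delta_N$, both $\|z_1\|^2$ and $\|z_N\|^2$ are at most $c(m^{-2}+1/2+3/m)<1/2$. Also $\la z_1,z_t\ra=0$ for $t>1$. Thus \eqref{e:b1} holds.

Finally, let $s\ne t$ and put $w_{N+1}=0$. By \eqref{e:offdiag} and \eqref{e:w},
\[
\frac2c\la z_t-z_{t+1},z_t-z_s\ra\ge2\la\Delta_t,y_t-y_s\ra+\sigma_t+\frac6m\ge w_t-w_s+\frac2m .
\]
Since $(U_t-U_s)/c\le w_t-w_s+1/m$, this gives \eqref{e:b2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
For each $m\ge2$ we will choose a block $\mcB_m$, of length $N_m$, from Lemma~\ref{l:tree}. We fill $\mN^*$ with trivial blocks, then copies of $\mcB_2$, then copies of $\mcB_3$, and so on. We use enough copies that $\mcB_m$ first appears after time $\max\{\tau(\mcB_m),mN_m\}$. Lemma~\ref{l:glue} provides $f$ and the run.

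The block containing $T$ has length $o(T)$. Hence, if the average of a bounded quantity over $\mcB_m$ converges as $m\to\infty$, its time average along the run has the same limit. It is therefore enough to study $U_t$ for $t$ uniformly distributed in $\mcB_m$. Let $E$ be an exponential random variable of mean one. Since
\begin{equation}\label{e:kappa}
\kappa^{-1}=1+h(1+3/m),
\end{equation}
the variable $hk(t)$ converges in distribution to $\min\{E,b\}$ when $m\to\infty$ and $nh\to b\in[0,\infty]$.

(i) Take $\omega_k=1$, $a_k=0$ and $n=\lceil m^3(\lambda/c-2)\rceil\ge1$. Then $\ell_k=kh$, $nh\to\lambda-2$ and $\kappa^n\to e^{2-\lambda}$. The value $c(nh+2+1/m)$ exceeds $\lambda$, tends to $\lambda$, and occurs with proportion
\begin{equation}\label{e:prop}
\kappa^n\,\frac{4m^3}{8m^3+1},
\end{equation}
which tends to $e^{2-\lambda}/2$. At all other times, $U_t=c(hk(t)+1/m)<\lambda$. Both assertions follow.

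(ii) Let $V\colon\mR_+\to\mR_+$ be a nondecreasing function such that $V(E)$ has law $\mu$, and set $M(s)=e^s\int_s^\infty V(r)e^{-r}dr$. By \eqref{e:excess}, $M(0)\le1$ and
\[
0\le M(s)-V(s)=e^s\int(u-V(s))_+\,d\mu\le e^s\mu(\,]V(s),\infty[\,)\le1 .
\]
Moreover $M'=M-V$ almost everywhere. The function $A=(M-1)_+$ is therefore nondecreasing and $1$-Lipschitz, with $A(0)=0$ and $A\le V$. It satisfies
\[
A'+(V-A)\le1\quad\text{almost everywhere}.
\]
Indeed, the left-hand side equals $1$ almost everywhere on $\{M>1\}$, and equals $V\le M\le1$ almost everywhere on $\{M\le1\}$.

Take $n=m^4$, and let $\omega_k$ and $a_k$ be the means of $A'$ and of $V-A$ over $[kh,(k+1)h]$. Then $\ell_k=A(kh)$ and
\[
V(kh)-h\le\ell_k+a_k\le V(kh+h).
\]
Here $nh\to\infty$, the proportion $\kappa^n$ of times in the leaves tends to zero, and $V$ is continuous almost everywhere. Hence the law of $U_t$ tends to $\mu$. The proportion of times with $U_{t+1}\ne U_t$ is at most $\kappa^n+1/L_0$, so the run has vanishing increments.
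\end{proof}

\begin{rem}\
\begin{enumerate}[(i)]
\item The exponential law satisfies \eqref{e:excess}. One run therefore attains both bounds in Theorem~\ref{t:law}(i) and all the moment bounds in Theorem~\ref{t:law}(ii). For $\theta=1/2$, the numbers $\sqrt t\,(f(x_t)-f_*)$ along this run are asymptotically exponentially distributed with mean $\alpha B^2/2$. They remain unbounded after any set of times of density zero is discarded.
\item Condition \eqref{e:excess} gives $\int(u-s)_+\,d\mu\le e^{-s}$, and hence $\mu([\lambda,\infty[)\le e^{1-\lambda}$ for $\lambda\ge1$. The law with density $e^{-u}$ on $[0,\lambda-1]$ and the remaining mass at $\lambda$ satisfies \eqref{e:excess} and attains this bound. So, for $\lambda\ge2$, jumps between consecutive iterates increase the worst tail by exactly the factor $e/2$. Without vanishing increments, we have not determined the worst tail for $1<\lambda<2$.
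\item For constant stepsizes in $\mR^d$, \cite[Theorem 3]{BCCP} gives $\limsup_tu_t\le2d+1$. In that case, a limit law with unbounded support requires infinite dimension.
\end{enumerate}
\end{rem}

\subsection{The $K$-th Worst Iterate}

Consider Algorithm~\ref{a:sub} with a constant stepsize $\alpha$. Let $W(T,K)$ be the supremum, over all runs on convex $B$-Lipschitz functions on $\ell^2$ with a minimizer, of the $K$-th largest of the numbers
\[
\frac{2(f(x_t)-f(x_1))}{\alpha B^2},\qquad1\le t\le T .
\]
Lemmas 3.2 and 3.3 of \cite{ZG}, with $x_1$ as the reference point, give $W(T,1)\le2+\frac12\log T$. One might thus expect $W(T,K)$ to grow like $\frac12\log(T/K)$. The next result shows that this fails for large $K$.

\begin{thm}\label{t:order}
For $1\le K\le T/2$,
\begin{equation}\label{e:order}
W(T,K)\le2+\log\frac T{2K-1/3}.
\end{equation}
Moreover, as $T\to\infty$, the following hold.
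\begin{enumerate}[(i)]
\item If $K/T\to p\in\left]0,1/2\right[$, then $W(T,K)\to2+\log(1/(2p))$.
\item If $T/K\to\infty$ and $\log(T/K)=o(\log T)$, then $W(T,K)=(1+o(1))\log(T/K)$.
\end{enumerate}
\end{thm}

\begin{proof}
Inequality \eqref{e:order} follows from Corollary~\ref{c:count} with $j=1$, and gives the upper bounds in (i) and (ii). For the lower bounds, we apply Lemma~\ref{l:glue} to copies of a single block from Lemma~\ref{l:tree}, with $\omega_k=1$ and $a_k=0$. In each copy, $U_t-U_1=c(nh+2)$ at the proportion \eqref{e:prop} of the times.

(i) Let $0<b<\log(1/(2p))$ and $n=\lceil m^3b\rceil$. For large $m$, the proportion \eqref{e:prop} exceeds $p$, and so $\liminf W(T,K)\ge c(b+2)$. Let $m\to\infty$ and then $b\uparrow\log(1/(2p))$.

(ii) Fix $m$ and let
\[
n=\Big\lfloor\frac{\log(T/(6K))}{h(1+3/m)}\Big\rfloor .
\]
By \eqref{e:kappa}, the proportion \eqref{e:prop} is at least $\kappa^n/3\ge2K/T$. The block has length $T^{o(1)}$, so complete copies eventually fill at least half of $\{1,\dots,T\}$. Hence $W(T,K)\ge cnh$, and
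\[
\liminf\frac{W(T,K)}{\log(T/K)}\ge\frac1{(1+8/m)(1+3/m)} .
\]
Letting $m\to\infty$ completes the proof.
\end{proof}

We do not know the coefficient of $\log T$ in $W(T,\lceil T^\beta\rceil)$ for fixed $\beta\in\left]0,1\right[$.

\subsection{Splitting and Incremental Methods}

Suppose that $f$ is a sum of real-valued convex $B$-Lipschitz functions. The proofs in \cite[Section 3]{LRVZ} establish \eqref{e:fejer} with $\eta_t=2\alpha_t$ and $\xi_t=C\alpha_t^2$ in three cases:
\begin{itemize}
\item forward-backward splitting with $\epsilon_t$-subgradients, $\epsilon_t\le\epsilon\alpha_t$, where $C=10B^2+2\epsilon$;
\item the incremental subgradient proximal method with $m$ pairs of summands, where $C=(4m+5)mB^2$;
\item the governing sequence $\{x_t\}$ of Douglas--Rachford splitting, where $C=16B^2$.
\end{itemize}

\begin{corollary}
Run one of these methods with $\alpha_t=\alpha t^{-\theta}$, $\theta\in\left]0,1/2\right]$, and assume that the sequence has a limit law. Then, for every $\lambda\ge2$,
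\[
\limsup_{T\to\infty}\frac1T\Big|\Big\{t\le T:\ f(x_t)-f_*\ge\frac{\lambda C\alpha_t}2\Big\}\Big|\le\frac12e^{2-\lambda}.
\]
\end{corollary}

\begin{proof}
Since $[\lambda,\infty[$ is closed, the left-hand side is at most $\mu([\lambda,\infty[)$. Apply Theorem~\ref{t:law}(ii) with $\theta_1=\theta$ and $\theta_2=2\theta$.
\end{proof}

By Theorem~\ref{t:sharp}(i), with Lipschitz constant $\sqrt C$, no smaller bound follows from \eqref{e:fejer} with these parameters. We do not claim that the three methods themselves attain it.

\end{document}
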